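# Sharp growth exponents for the stationary extension of a queue with impatient customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When its service and inter-arrival times lie in a lattice, the FIFO queue with impatient customers has a stationary workload on a finite extension of the probability space. We determine how large the extension can be without this assumption. Its size $c_n$ at horizon $n$ is the inverse of the conditional probability, given the input, of the last $n$ admission decisions. If $L$ consecutive customers request on average at most $L^{\beta+o(1)}$ distinct service times, with $\beta<1$, every stationary workload satisfies $c_n\le n^{1/(1-\beta)+o(1)}$. For any input, it satisfies $c_n=e^{o(n)}$. Both bounds are optimal. Over any non-atomic standard ergodic system, we construct queues that reach the exponent $1/(1-\beta)$, or exceed any prescribed subexponential rate, along a sequence of horizons. These queues have constant inter-arrival and patience times, service times arbitrarily close to a constant, and a unique stationary regime.

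**Keywords:** Stochastic recursions, Weak solutions, Queues with impatience, Interval translation maps, Slow entropy.

## 1. Introduction

In a single-server FIFO queue with impatient customers, the workload seen by successive arrivals obeys
$$W_{t+1}=\left[W_t+\sigma_t\mathbf 1_{\{W_t\le D_t\}}-\xi_t\right]^+,\tag{1}$$
where $\sigma_t$, $D_t$ and $\xi_t$ are the service, patience and inter-arrival times. Independent inputs are studied in [4]. For a stationary ergodic input, the lack of monotonicity rules out the method of Loynes [15], and a stationary workload need not be a function of the input. One then looks for it on an extension of the probability space, as Flipo [10] and Neveu [18] did for the loss queue, and Anantharam and Konstantopoulos [2] for general recursions.

Moyal [16] constructs such an extension whenever a set-valued backwards scheme has a finite, non-empty limit. Given the input, the workload is then uniform over a deterministic number $c$ of values. This applies to (1) when $\sigma$ and $\xi$ take values in a lattice $\alpha\mathbb N$, and Section 6 of [16] gives several bounds on $c$, which deteriorate as $\alpha$ tends to $0$. The multi-server version of the construction [17] keeps the lattice assumption.

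We ask what remains of these bounds when the lattice is removed. We replace $c$ by $c_n$, the inverse of the conditional probability, given the whole input, of the observed pattern of services and losses among the last $n$ customers. For Moyal's extension, $c_n\le c$ for all $n$.

The answer depends on the number of distinct service times. Let $\beta$ be the growth exponent of the mean number of distinct values among $L$ consecutive service times. If $\beta<1$, every stationary workload satisfies
$$\limsup_{n\to\infty}\frac{\log c_n}{\log n}\le\frac1{1-\beta}\quad\text{a.s.}$$
With finitely many service times, however many, $c_n$ is at most of order $n\log n$ in probability. For an arbitrary input $c_n$ is subexponential, and it is below $n\log^2n$ infinitely often (Theorem 1).

Our main result, Theorem 2, shows that the exponent $1/(1-\beta)$ is attained for every $\beta<1$, and that for $\beta=1$ any subexponential rate can be exceeded infinitely often. The examples are arbitrarily small uniform perturbations of the service times in the lattice queue $\xi=D=1$, $\sigma=2$. Their stationary regime is unique, so no other method can produce a smaller extension. It is also weakly mixing relative to the input, and the lower bounds persist if a small fraction of the decisions may be guessed wrongly.

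Away from $0$, (1) is a random composition of interval translation maps in the sense of Boshernitzan and Kornfeld [7]. For a single such map, counting combinations of the translations bounds the number of itineraries by a polynomial whose degree grows with the number of branches (see [7] and [14, Lemma 3.1]). Buzzi [8] proved that piecewise isometries have zero entropy, and our subexponential bound is a random analogue. Synchronization of random double rotations is studied in [12].

The growth of $c_n$ is a conditional counterpart of slow entropy [9, 13]. Our construction uses nested towers in the tradition of Anosov and Katok [3]; see [5] for constructions with prescribed slow entropy. Our upper bound is inspired by the fact that bounded integer combinations of a few real numbers occupy few scales, which is known in combinatorial optimization (a lemma of Goemans, see [19]).

Section 2 fixes the notation. The upper bounds are proved in Section 3, and the extremal queues are constructed in Section 4. Section 5 gives two examples.

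## 2. Preliminary

Let $(\Omega,\mathcal F,\mathbf P)$ be a standard probability space with an invertible, measure-preserving, ergodic map $\theta$. Let $\xi>0$, $\sigma\ge0$ and $D\ge0$ be finite random variables. Write $\xi_t=\xi\circ\theta^t$, and similarly $\sigma_t$ and $D_t$. Set
$$\varphi_\omega(x)=\left[x+\sigma(\omega)\mathbf 1_{\{x\le D(\omega)\}}-\xi(\omega)\right]^+ .$$

A *weak solution* is a probability $\tilde{\mathbf P}=\mathbf P(d\omega)\mu_\omega(dx)$ on $\Omega\times\mathbb R_+$ that is invariant under $(\omega,x)\mapsto(\theta\omega,\varphi_\omega(x))$. Equivalently, $\varphi_\omega$ a.s. sends $\mu_\omega$ to $\mu_{\theta\omega}$. A stationary workload on any extension induces a weak solution. Conversely, by Kolmogorov's theorem a weak solution defines a sequence $(W_t)_{t\in\mathbb Z}$ that satisfies (1) and is jointly stationary with $(\theta^t\omega)$. Given $\omega$, the law of $W_t$ is $\mu_t:=\mu_{\theta^t\omega}$. We keep the notation $\tilde{\mathbf P}$, $\tilde{\mathbf E}$ for this two-sided system.

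The *decision* at time $t$ is $a_t=\mathbf 1_{\{W_t\le D_t\}}$. For $w\in\{0,1\}^n$, let
$$p_n(\omega,w)=\tilde{\mathbf P}\left[(a_{-n},\dots,a_{-1})=w\mid\omega\right].$$
The *size of the extension at horizon $n$* is
$$c_n=1/p_n\bigl(\omega,(a_{-n},\dots,a_{-1})\bigr).$$
It is non-decreasing in $n$. If $\mu_\omega$ is uniform on $c$ points, then $c_n\le c$.

Let $R(L)=\mathbf E\left[\operatorname{Card}\{\sigma_0,\dots,\sigma_{L-1}\}\right]$. The *index* of $\sigma$ is
$$\limsup_{L\to\infty}\frac{\log R(L)}{\log L}\in[0,1].$$

A weak solution is *relatively weakly mixing* if $\omega$, together with two workloads that are conditionally independent given $\omega$, forms an ergodic system. Such an extension has no non-trivial finite or compact intermediate extension [11].

Finally, suppose that $\mathbb Z$ is randomly partitioned into finite intervals, in a way that is jointly stationary with a bounded sequence $(f_t)$. If $I$ is the interval containing $0$, then
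$$\tilde{\mathbf E}[f_0]=\tilde{\mathbf E}\Bigl[\frac1{|I|}\sum_{t\in I}f_t\Bigr].\tag{2}$$
Indeed, $\tilde{\mathbf E}[f_t\mathbf 1_{\{t\in I\}}/|I|]=\tilde{\mathbf E}[f_0\mathbf 1_{\{-t\in I\}}/|I|]$, and we sum over $t$.

## 3. Upper bounds

Throughout this section a weak solution is given. The two *sides* of a point $e$ are $(-\infty,e]$ and $(e,\infty)$. Let $J_t=[W_t,D_t]$ if $W_t\le D_t$, and $J_t=(D_t,W_t]$ otherwise. Set $u_t=\mu_t(J_t)$.

**Lemma 1.** *For all $\eta>0$, $\tilde{\mathbf P}[u_t\le\eta]\le2\eta$.*

*Proof.* The set of $x\le D_t$ with $\mu_t([x,D_t])\le\eta$ is an increasing union of intervals of mass at most $\eta$. Hence it has mass at most $\eta$. The same holds on the other side of $D_t$. ∎

### 3.1. The number of service times

**Proposition 1.** *If $L$ is a multiple of $n$ and $z\ge2$, then*
$$\tilde{\mathbf P}[c_n\ge zL]\le\frac2z+\frac{15\,n\,R(L)\log_2(L+1)}{L}.\tag{3}$$

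*Proof.* We construct a distance that has few scales and that the queue does not expand. We then follow the scale at which a ball around the workload has mass $\eta:=1/(zL)$. We work given $\omega$, at times $0\le t<L$.

*The distance.* Set $T_t=\xi_0+\dots+\xi_{t-1}$, $V_t=T_t+W_t$ and $e_t=T_t+D_t$. Then $V_{t+1}=f_t(V_t)$, where
$$f_t(x)=\left(x+\sigma_t\mathbf 1_{\{x\le e_t\}}\right)\vee T_{t+1}.$$
The *mass* of a set at time $t$ is its measure under the conditional law of $V_t$.

Let $\alpha=(\alpha_1,\dots,\alpha_N)$ list the distinct values of $\sigma_0,\dots,\sigma_{L-1}$. Put $\rho=L/(L+1)$ and define the measure
$$\nu=\sum_{t=0}^{L-1}\ \sum_{v\in\{0,1,2,\dots\}^N}\rho^{\,v_1+\dots+v_N}\,\delta_{e_t-v\cdot\alpha}.$$
We have $\nu(\mathbb R)=L(L+1)^N$. Shifting $v_i$ by one gives $\nu(B+\alpha_i)\le\rho^{-1}\nu(B)$ for every Borel set $B$. Define the pseudo-distance
$$d_t(x,y)=\rho^t|F(x)-F(y)|,\qquad F(x)=\nu((-\infty,x)).$$
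Its balls $B_t(x,r)=\{y:d_t(x,y)\le r\}$ are intervals. It has two properties.

(a) If $x\le y$ lie on the same side of $e_t$, then $d_{t+1}(f_t(x),f_t(y))\le d_t(x,y)$. Indeed, $[f_t(x),f_t(y))$ is contained in $[x,y)$ or in $[x,y)+\sigma_t$.

(b) If $x\le e_t<y$, then $d_t(x,y)\ge\rho^L\nu(\{e_t\})>1/4$.

*The critical scale.* Let $j_t(x)$ be the least integer $j\ge-2$ such that $B_t(x,2^j)$ has mass greater than $\eta$. Then $j_t(x)\le M:=\lceil\log_2\nu(\mathbb R)\rceil$, and
$$M+2\le3+(N+1)\log_2(L+1)\le5N\log_2(L+1).\tag{4}$$
Write $j_t=j_t(V_t)$ and $B_t=B_t(V_t,2^{j_t})$. Say that $B_t$ is *cut* if it meets both sides of $e_t$.

Suppose that $u_t>\eta$. The part of $B_t$ on the same side of $e_t$ as $V_t$ either is the whole ball or contains $T_t+J_t$. In both cases its mass exceeds $\eta$. By (a), $f_t$ maps it into $B_{t+1}(V_{t+1},2^{j_t})$. Hence
$$u_t>\eta\ \Longrightarrow\ j_{t+1}\le j_t.\tag{5}$$

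We next show that
$$\tilde{\mathbf P}[B_t\text{ is cut}\mid\omega]\le4\eta(M+2).\tag{6}$$
By (b), $B_t$ is not cut if $j_t=-2$. If it is cut and $j_t=j\ge-1$, then $V_t\in B_t(e_t,2^j)$. The latter ball is a union of four intervals of $d_t$-diameter at most $2^{j-1}$. If one of them contains a point $x$ with $j_t(x)=j$, it lies in $B_t(x,2^{j-1})$, so its mass is at most $\eta$. Summing over $j=-1,\dots,M$ gives (6).

*Conclusion.* Divide $\{0,\dots,L-1\}$ into $L/n$ windows of length $n$. Call a window *good* if $j_t$ is constant on it and none of its balls $B_t$ is cut. In a good window, (a) shows by induction that a trajectory starting in the first ball stays in the balls $B_t$. It therefore makes the same decisions as $(V_t)$. So the observed decisions in that window have conditional probability greater than $\eta$.

By Lemma 1, all the $u_t$ exceed $\eta$ outside an event of probability at most $2\eta L$. When they do, (5) shows that $j_t$ is non-constant in at most $M+2$ windows. Averaging over the windows, and using stationarity and (6), we get
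$$\tilde{\mathbf P}[c_n\ge1/\eta]\le2\eta L+\mathbf E[M+2]\left(\frac nL+4\eta n\right).$$
Since $4\eta n\le2n/L$, (3) follows from (4). ∎

### 3.2. Arbitrary service times

**Proposition 2.** *Almost surely, $c_n\le n\log^2n$ for infinitely many $n$, and $\log c_n=o(n)$.*

*Proof.* By Lemma 1 and the Borel–Cantelli lemma, $u_{-n}>1/(n\log^2n)$ for all large $n$. Set $\delta_t=|W_t-D_t|$, and call $n$ a *record* if $\delta_{-n}<\delta_t$ for all $-n<t<0$.

The map $\varphi$ is $1$-Lipschitz on each side of $D$. If $n$ is a record, it follows by induction that a trajectory starting in $J_{-n}$ at time $-n$ stays within $\delta_{-n}$ of $(W_t)$, and makes the same decisions up to time $-1$. Hence $c_n\le1/u_{-n}$. This proves the first assertion when there are infinitely many records.

Otherwise $\delta_*=\inf_{t<0}\delta_t$ is attained. Take a rational $r\in(0,\delta_*)$ if $\delta_*>0$, and $r=0$ if $\delta_*=0$. The same induction gives $1/c_n\ge Y_{-n}$, where
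$$Y_t=\mu_t([W_t-r,W_t+r]).$$
Almost surely, some $Y_t$ is positive. For $r>0$, this holds because $W_t$ lies in the support of $\mu_t$. For $r=0$, it holds because the event $\{W_t=D_t,\ \mu_t(\{D_t\})=0\}$ is null. Poincaré's recurrence theorem, applied for each rational $r\ge0$, gives $\limsup_nY_{-n}>0$. So the monotone sequence $(c_n)$ is bounded.

For the second assertion we use the conditional Shannon–McMillan–Breiman theorem [6]. It states that, for a finite-valued process that is jointly stationary with an invertible base, the conditional information of $n$ consecutive symbols given the base, divided by $n$, converges a.s. Applied in reversed time, it shows that $n^{-1}\log c_n$ converges. The first assertion forces the limit to be $0$. ∎

These two propositions give the following theorem.

**Theorem 1.** *Every weak solution of (1) has the following properties.*

1. *Almost surely, $\log c_n=o(n)$, and $c_n\le n\log^2n$ infinitely often.*
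2. *If $\sigma$ has index $\beta<1$, then $\limsup_n\log c_n/\log n\le1/(1-\beta)$ a.s.*
3. *If $\sigma$ takes finitely many values, the sequence $c_n/(n\log n)$, $n\ge2$, is tight.*

*Proof.* Assertion 1 is Proposition 2.

For assertion 2, fix $\gamma>1/(1-\beta)$ and $\eta>0$. Take $L=n\lceil n^{\gamma-1}\rceil$ and $z=2n^\eta$ in (3). The right-hand side decays like a power of $n$. The Borel–Cantelli lemma along powers of two and the monotonicity of $c_n$ give $c_n=O(n^{\gamma+\eta})$ a.s.

For assertion 3, take $L=n\lceil z\log n\rceil$. As $n\to\infty$, the upper limit of the right-hand side of (3) is $O(1/z)$. ∎

## 4. Explicit construction

We now assume that $\mathbf P$ is non-atomic. Fix $\beta\in[0,1]$ and, if $\beta=1$, a sequence $b_n=o(n)$. Fix $\varepsilon\le1/4$, a power of two. We take $\xi=D=1$, and all service times will lie in $[2-\varepsilon,2+\varepsilon]$.

The workload will store random binary digits, the leading one of which decides whether a customer is served. Two customers suffice to move the leading digit to the last position, so the digits can be read in turn. Each such move uses a finer scale, and hence new service times. Restoring the scales of $K$ digits takes of the order of $2^K$ customers. The balance between these two costs produces the exponent $1/(1-\beta)$.

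### 4.1. Elementary operations

In the coordinate $y=W-1$, a customer with service time $\sigma$ acts by
$$y\mapsto y+\sigma-1\ \text{ if }y\le0,\qquad y\mapsto y-1\ \text{ if }y>0.$$
The interval $(-1,2]$ is stable and every trajectory enters it. So it carries every weak solution.

A *word* is a finite sequence of service times. For $|a|,|b|\le\varepsilon$, the *instruction* $[a,b]$ is the word $(2+a,2+b)$. On $[-\frac12,\frac12]$ it acts by
$$y\mapsto y+a\ \text{ if }y\le0,\qquad y\mapsto y+b\ \text{ if }y>0.\tag{7}$$

The service time $2+\varepsilon$ acts on $(-1,1+\varepsilon]$ as the rotation by $-1$ modulo $2+\varepsilon$. Repeating it $2/\varepsilon+1$ times, which is an odd number, gives the identity. Combining this word with $[0,0]$, we fix for every length at least $2/\varepsilon$ a *neutral word*. It acts as the identity on $[-\frac12,\frac12]$ and uses only the values $2$ and $2+\varepsilon$.

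A *register* of size $K$ is a strictly decreasing sequence $\lambda=(\lambda_1,\dots,\lambda_K)$ of powers of two, called *weights*, with $\lambda_1\le\varepsilon/4$. The *cell* of a string of *digits* $x\in\{\pm1\}^K$ is $\lambda\cdot x+(-\lambda_K,\lambda_K]$. Since $\sum_{j>i}\lambda_j+\lambda_K\le\lambda_i$, the cells are disjoint, ordered lexicographically, and contained in $(-\varepsilon/2,\varepsilon/2]$. A cell lies in $(-\infty,0]$ if $x_1=-1$, and in $(0,\infty)$ if $x_1=1$.

**Lemma 2.** *Let $\lambda$ be a register of size $K$.*

(Push) *For $\tau=\pm1$, one instruction sends $\lambda\cdot x+z$ to*
$$(\lambda_2,\dots,\lambda_K,\lambda_K/2)\cdot(x_2,\dots,x_K,\tau x_1)+z,$$
*for all $x\in\{\pm1\}^K$ and $z\in(-\lambda_K,\lambda_K]$.*

(Sweep) *Let $\lambda'$ be another register of size $K$, and $\ell=\lambda_K\wedge\lambda'_K$. A word of $2^K+1$ instructions, using at most $2K+2$ distinct service times, sends $\lambda\cdot x+z$ to $\lambda'\cdot x+z$ for all $x$ and all $z\in(-\ell,\ell]$.*

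(Retraction) *If $\rho\le\varepsilon$ is a power of two, a word of $2/\varepsilon+2\log_2(\varepsilon/\rho)$ instructions maps $(-1,2]$ into $(-\rho,\rho]$ and fixes every point of $(-\rho,\rho]$.*

*Proof.* For the push, apply (7) to $[\lambda_1-\tau\lambda_K/2,\ \tau\lambda_K/2-\lambda_1]$.

For the sweep, let $N=2^K$. Let $v_1<\dots<v_N$ be the right endpoints of the intervals $\lambda\cdot x+(-\ell,\ell]$, and define $v'_1<\dots<v'_N$ likewise for $\lambda'$. Use, in this order,
$$[-v_1,-v_1],\qquad[v'_i-v'_{i+1},\ v_i-v_{i+1}]\quad(i=1,\dots,N-1),\qquad[v'_N,v'_N].$$
By induction, just before the $i$th middle instruction, the $j$th interval has right endpoint $v'_j-v'_i$ if $j\le i$, and $v_j-v_i$ if $j\ge i$. Indeed, in this position the first $i$ intervals lie in $(-\varepsilon,0]$ and the others in $(0,\varepsilon]$, so (7) gives the next position. The last instruction brings the $j$th endpoint to $v'_j$. Each difference $v_{i+1}-v_i$ is one of the $K$ numbers $2(\lambda_p-\sum_{j>p}\lambda_j)$, and similarly for $v'$. This gives the count of service times.

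For the retraction, let $0<a\le\varepsilon$. The instruction $[a,-a]$ adds $a$ on $(-1,0]$, subtracts $a$ on $(0,1]$, and subtracts $2$ on $(1,2]$. In particular it exchanges the two halves of $(-a,a]$, and maps $(-2a,2a]$ into $(-a,a]$. Apply it $2/\varepsilon$ times with $a=\varepsilon$, and then twice with each of $a=\varepsilon/2,\varepsilon/4,\dots,\rho$. ∎

### 4.2. Blocks and their words

By Alpern's lemma [1], for any $q\ge1$, a non-atomic invertible ergodic system has an event whose return times all equal $q$ or $q+1$. We apply it to $\theta$, and then to the successive induced maps. This gives nested stationary partitions of $\mathbb Z$ into intervals, called *$k$-blocks*, with the following structure.

- A $0$-block has length $h_0$ or $h_0+1$, where $h_0=8/\varepsilon$.
- A $k$-block consists of $q_k$ or $q_k+1$ consecutive $(k-1)$-blocks, its *sub-blocks*.

The integers $q_k\ge2^{k+4}$ are chosen below. Setting $h_k=q_kh_{k-1}$, every $k$-block has length between $h_k$ and $2h_k$.

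We define inductively integers $K_k$, *standard weights* $\lambda^*_1>\dots>\lambda^*_{K_k}$, a power of two $\ell_k\le\lambda^*_{K_k}$, and, for each $k$-block, a word of the same length and a set of *reading sites*. At level $0$, take $K_0=1$ and $\lambda^*_1=\ell_0=\varepsilon/4$. The word of a $0$-block is neutral, and its only reading site is its first site.

At level $k\ge1$, write $K',\ell',h'$ for $K_{k-1},\ell_{k-1},h_{k-1}$. For an integer $m=m_k\ge2$, to be chosen large, set
$$K=K_k=mK',\qquad r=m\bigl\lceil2^{(\beta+1/k)K}\bigr\rceil,\qquad s=2^{k+4}\bigl\lceil2^{(1-\beta)K}\bigr\rceil,$$
$$q_k=r(s+2)+2^K,\qquad\lambda^*_{K'+i}=2^{-i-1}\ell'\quad(1\le i\le K-K'),\qquad\ell_k=2^{-rK'}\lambda^*_K.$$
The word of a $k$-block starts from the register $\lambda^*=(\lambda^*_1,\dots,\lambda^*_K)$. We regard its digits as $m$ consecutive *groups* of $K'$ digits. The word consists of $r$ *rounds*, each occupying $s+1$ sub-blocks, followed by a *reset*.

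**Round $j$.** The first sub-block carries a *turn*, completed by a neutral word. The turn consists of $K'$ pushes, with a deterministic vector of signs $\tau_j\in\{\pm1\}^{K'}$, followed by a sweep of size $K'$ that brings the first $K'$ weights back to their standard values. The other $s$ sub-blocks carry their own words of level $k-1$, and are said to be *kept*. The reading sites of the $k$-block are those of its kept sub-blocks.

**Reset.** The remaining sub-blocks, at least $r+2^K$ in number, carry in succession:

- a sweep to the register $(2^{K-1}\ell_k,\dots,2\ell_k,\ell_k)$;
- the retraction with $\rho=2^K\ell_k$;
- a sweep back to $\lambda^*$;
- a neutral word.

These words fit in the space provided. A turn has at most $2^{K'+2}$ customers, whereas $h'\ge2^{K'+2}/\varepsilon$. Since $2^K\ell_k\ge2^{-rK'}\ell'$, the first three parts of the reset have at most $4\cdot2^K+4rK'+O(1)$ customers, with a constant independent of $m$. For large $m$, this is less than $(r+2^K)h'-2/\varepsilon$.

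After turn $j$ the weights are
$$\lambda_i^*\quad(i\le K'),\qquad2^{-jK'}\lambda^*_i\quad(K'<i\le K).\tag{8}$$
Accordingly, for a reading site $t$ of a $k$-block, define the register $\lambda(t)$ by $\lambda_1(t)=\lambda_1^*$ and
$$\lambda_i(t)=2^{-j_p(t)K_{p-1}}\lambda_i^*\qquad(K_{p-1}<i\le K_p,\quad1\le p\le k),\tag{9}$$
where $j_p(t)$ is the number of the round of level $p$ containing $t$. By a *signed permutation* we mean a permutation of the digits combined with changes of sign.

**Lemma 3.** *Let $U_k=\{\lambda^*\cdot x+z:\ x\in\{\pm1\}^{K_k},\ z\in(-\ell_k,\ell_k]\}$. The word of a $k$-block has the following properties.*

1. *Started from $\lambda^*\cdot x+z\in U_k$, it is in state $\lambda(t)\cdot g_tx+z$ at each reading site $t$, and it ends in state $\lambda^*\cdot gx+z$. Here $g_t$ and $g$ are signed permutations that do not depend on $(x,z)$.*
2. *Write $(g_tx)_1=\pm x_{i(t)}$. Then $i(t)$ takes each value in $\{1,\dots,K_k\}$ equally often over the reading sites of the block. For $k\ge1$, the same holds over the reading sites of any $m$ consecutive rounds.*
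3. *For $k\ge1$, it maps $(-1,2]$ into $U_k$.*

*Proof.* The case $k=0$ is clear, and we argue by induction.

The smallest weight never falls below $\ell_k$, so Lemma 2 applies to every push. In the sweep of a turn, the last $K-K'$ digits together with $z$ form a remainder in $(-\lambda_{K'},\lambda_{K'}]$, where $\lambda_{K'}\le\lambda^*_{K'}$ is the current weight. So Lemma 2 applies there too. By (8), this remainder has absolute value at most $\ell'/2$, and the induction hypothesis applies to the kept sub-blocks. They act on the leading group by signed permutations and leave the other groups unchanged.

After round $r$ the smallest weight is $\ell_k$. The cells of $(2^{K-1}\ell_k,\dots,\ell_k)$ tile the interval $(-2^K\ell_k,2^K\ell_k]$, on which the retraction is the identity. This proves assertion 1. The retraction also sends all of $(-1,2]$ into these cells, and the last sweep sends them into $U_k$. This proves assertion 3.

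In a kept sub-block, the digits of the leading group are read equally often. Each group leads exactly once in $m$ consecutive rounds, and $m$ divides $r$. This proves assertion 2. ∎

### 4.3. Choice of the parameters

The signs $\tau_j$ will enforce uniqueness. Fix a sequence of events $(G_i)$ that is dense in $\mathcal F$ for the measure of the symmetric difference. Write $\chi_S(x)=\prod_{i\in S}x_i$. Let $I$ be the $k$-block containing $0$, and $\mathcal T(I)$ its set of reading sites. For $G\in\mathcal F$ and $\emptyset\ne S\subset\{1,\dots,K'\}$, set
$$\Delta_k(G,S)=\max_{x\in\{\pm1\}^K}\Bigl|\frac1{|I|}\sum_{t\in\mathcal T(I)}\mathbf 1_G(\theta^t\omega)\,\chi_S(g_tx)\Bigr|.$$

**Lemma 4.** *If $m$ is large enough, the signs $\tau_1,\dots,\tau_r$ can be chosen so that $\mathbf E[\Delta_k(G_i,S)]\le1/k$ for all $i\le k$ and all such $S$.*

*Proof.* Draw the signs independently and uniformly, and fix $\omega$ and $x$. Let $\zeta_j$ be the leading group just after turn $j$. The group pushed at turn $j$ leads again after turn $j+m-1$. So $\zeta_{j+m-1}$ is the coordinatewise product of $\tau_j$ with a function of $\tau_1,\dots,\tau_{j-1}$. Hence $\zeta_m,\dots,\zeta_r$ are independent and uniform.

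The contribution of round $j$ to the normalized sum is a function of $\zeta_j$. It has mean zero when $\zeta_j$ is uniform, and it is bounded by $2sh'/|I|\le2/r$. Hoeffding's lemma and the usual bound on a maximum of sub-Gaussian variables show that the mean of $\Delta_k(G,S)$ over the signs is at most
$$\frac{2m}r+3\sqrt{\frac{K+1}r}.$$
This bound does not depend on $\omega$, and it tends to $0$ as $m\to\infty$. Sum over the at most $k2^{K'}$ pairs $(G_i,S)$ and apply Fubini's theorem. ∎

The turns and the retraction of a $k$-block have at most $Cr$ customers in total, where $C$ depends only on the previous levels. Set
$$n_k=4msh'.$$
We choose $m>k$ so large that the reset fits, Lemma 4 applies, and
$$K\ge k^2,\qquad4K+4\le2^{K/k^2},\qquad2Cm\le2^{K/k},\tag{10}$$
$$\Bigl|\frac{\log_2n_k}{K}-(1-\beta)\Bigr|\le\frac1k,\qquad\text{and}\qquad K\ge b_{n_k}\ \text{ if }\beta=1.\tag{11}$$
The last condition can be met because, for $\beta=1$, the ratio $K/n_k$ does not depend on $m$. We fix the signs given by Lemma 4. This completes the induction.

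### 4.4. The stationary workload

Suppose that at most $d$ sub-blocks are selected, according to their positions, in each $k$-block. By (2),
$$\mathbf P[0\text{ lies in a selected sub-block}]\le2d/q_k.\tag{12}$$
At most $3r+2^K$ sub-blocks are not kept, and $q_k\ge rs\ge2^{K+k+4}$. Hence
$$\mathbf P[\text{the }(k-1)\text{-block containing }0\text{ is not kept}]\le2^{-k-1}.\tag{13}$$

Call a block *alive* if it is kept and all larger blocks containing it are kept. By (13) and the Borel–Cantelli lemma, every site a.s. lies in an alive block. We define $\sigma_t$ as the letter at site $t$ in the word of any alive block containing $t$. This is consistent, it satisfies $\sigma_t=\sigma_0\circ\theta^t$, and its values are dyadic rationals in $[2-\varepsilon,2+\varepsilon]$.

**Proposition 3.** *This queue has exactly one weak solution, and that solution is relatively weakly mixing.*

*Proof.* Let $\mathcal T$ be the set of first sites of alive $0$-blocks. By (13), the origin lies in an alive $0$-block with probability at least $1/2$. So $\mathcal T$ is a.s. unbounded in both directions.

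For $t\in\mathcal T$, (9) defines $\lambda_i(t)$ for all $i\ge1$, and $\sum_{i>K_k}\lambda_i(t)\le\ell_k/2$ for all $k$. Hence
$$\pi_t(x)=\sum_{i\ge1}\lambda_i(t)x_i$$
is a continuous injection on the space of infinite strings of digits.

Two sites $t<t'$ of $\mathcal T$ lie in the same $k$-block for large $k$, since the endpoints of $k$-blocks have density at most $1/h_k$. Their weights of index greater than $K_k$ then agree. By Lemma 3, the queue therefore sends
$$\pi_t(x)\ \text{ at time }t\quad\text{to}\quad\pi_{t'}(g_{t'}g_t^{-1}x)\ \text{ at time }t',\tag{14}$$
where the signed permutation acts on the first $K_k$ digits only.

*Existence.* Take $t\le0$ in $\mathcal T$. Start the queue at time $t$ from $y=\pi_t(x)$, with independent uniform digits, and let $\mu_\omega$ be the law of the workload at time $0$. By (14), this law does not depend on $t$. Hence $\varphi_\omega$ sends $\mu_\omega$ to $\mu_{\theta\omega}$.

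*Uniqueness.* Consider any weak solution. By (12), the origin lies in the first kept sub-block of a round of level $k$ with probability at most $2/s\le2^{-k-3}$. So, a.s. on $\{0\in\mathcal T\}$, the $k$-block preceding that of the origin is alive for all large $k$. Assertions 3 and 1 of Lemma 3 then place $W_0-1$ within $2\ell_k$ of the compact range of $\pi_0$. Letting $k\to\infty$ and using stationarity, we obtain strings $x(t)$ such that
$$W_t-1=\pi_t(x(t))\qquad\text{for all }t\in\mathcal T.$$

Fix $i$ and a finite non-empty set $S$. Apply (2), with the partition into $k$-blocks, to
$$f_t=\mathbf 1_{\{t\in\mathcal T\}}\mathbf 1_{G_i}(\theta^t\omega)\chi_S(x(t)).$$
The set $\mathcal T\cap I$ equals $\mathcal T(I)$ if $I$ is alive, and is empty otherwise. By (14) and Lemma 4, for all large $k$,
$$|\tilde{\mathbf E}[f_0]|\le\mathbf E[\Delta_k(G_i,S)]\le1/k.$$
So $\tilde{\mathbf E}[f_0]=0$ for all $i$ and $S$. On $\{0\in\mathcal T\}$, the digits of $x(0)$ are therefore independent and uniform given $\omega$. This determines $\mu_t$ for $t\in\mathcal T$, and hence for all $t$.

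*Weak mixing.* Take two conditionally independent workloads, with digits $x(t)$ and $x'(t)$. For $G\in\mathcal F$ and finite sets $S,S'$, not both empty, let
$$f_t=\mathbf 1_{\{t\in\mathcal T\}}\mathbf 1_G(\theta^t\omega)\chi_S(x(t))\chi_{S'}(x'(t)).$$
Take $k$ so large that $S\cup S'\subset\{1,\dots,K_{k-1}\}$. Split $|I|^{-1}\sum_{t\in I}f_t$ according to the number of the round modulo $m$. The $m$ resulting terms depend on different groups of digits. Given $\omega$, they are independent, centered and bounded by $2/m$. So the average has second moment at most $4/m_k$, which tends to $0$.

Let $\psi$ be a bounded invariant function of $(\omega,W_0,W'_0)$. Applying (2) to $\psi f_t$ gives $\tilde{\mathbf E}[\psi f_0]=0$. As $G$, $S$ and $S'$ are arbitrary, $\psi$ depends only on $\omega$ on the event $\{0\in\mathcal T\}$. By invariance it depends only on $\omega$ everywhere. It is then constant, since $\theta$ is ergodic. ∎

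### 4.5. Size of the extension

Let $\kappa=1/(16h_0)$ and $\operatorname{Ent}(\delta)=-\delta\log_2\delta-(1-\delta)\log_2(1-\delta)$. Write $d_H$ for the Hamming distance.

**Lemma 5.** *Almost surely, for all large $k$, all $\delta\in[0,\frac12]$ and all $w\in\{0,1\}^{n_k}$,*
$$\tilde{\mathbf P}\Bigl[d_H\bigl((a_{-n_k},\dots,a_{-1}),w\bigr)\le\kappa\delta n_k\Bigm|\omega\Bigr]\le2^{-(1-\operatorname{Ent}(\delta))K_k}.\tag{15}$$

*Proof.* By (12) and (10), the origin lies in one of the first $m$ rounds of its $k$-block with probability at most $2m/r\le2^{1-k}$. Together with (13), this shows that for all large $k$ the block is alive and the origin lies in a round $j>m$. A round has length at most $2(s+1)h'$, and $2(m+1)(s+1)h'\le n_k$. So the window $[-n_k,0)$ contains the rounds $j-m,\dots,j-1$.

At the reading sites of this block, the first $K$ digits are $g_tx$, where $x$ is uniform on $\{\pm1\}^K$ given $\omega$. At such a site, $a_t=1$ exactly when $(g_tx)_1=-1$. By Lemma 3, each digit of $x$ is read the same number $Z$ of times in the $m$ rounds above.

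At each level $p$, at least $(1-2^{-p-1})q_p$ sub-blocks of a block are kept. So a $(k-1)$-block has at least $h'/(2h_0)$ reading sites, and
$$ZK\ge\frac{msh'}{2h_0}=2\kappa n_k.$$
Two strings that differ in $d$ digits produce decisions that differ in at least $dZ$ places. Hence any two strings compatible with the event in (15) differ in at most $2\kappa\delta n_k/Z\le\delta K$ digits. These strings lie in a Hamming ball of radius $\delta K$, which has at most $2^{\operatorname{Ent}(\delta)K}$ elements. ∎

**Lemma 6.** *The index of $\sigma$ is at most $\beta$.*

*Proof.* We may assume that $\beta<1$. Fix $\gamma\in(\beta,1)$. A stationary set of customers that has density at most $f$ and uses at most $v$ service times contributes at most
$$v\wedge fL\le v^{1-\gamma}f^\gamma L^\gamma$$
to $R(L)$. Neutral words use two values. Every other customer belongs to a turn or a reset of some level $k$. Apart from their neutral parts, these words are the same in all $k$-blocks.

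For the turns and the retraction of level $k$, we can take $v=Cr$ and $f=C/s$. By (10),
$$v^{1-\gamma}f^\gamma\le2Cm\,2^{(\beta-\gamma+1/k)K}\le2^{(\beta-\gamma+2/k)K}.$$
For the two sweeps of the reset, we can take $v=4K+4$ and $f=4(2^K+1)/h_k\le2^{-K/k}$. By (10) again,
$$v^{1-\gamma}f^\gamma\le2^{-(\gamma-1/k)K/k}.$$
Both bounds are summable in $k$, since $K_k\ge k^2$. So $R(L)=O(L^\gamma)$. ∎

Taking $\delta=0$ in Lemma 5 gives $c_{n_k}\ge2^{K_k}$ for all large $k$. By (11),
$$\limsup_n\frac{\log c_n}{\log n}\ge\frac1{1-\beta},$$
with the convention $1/0=\infty$. Theorem 1 then shows that the index of $\sigma$ is at least $\beta$. By Lemma 6 it equals $\beta$, and Theorem 1 turns the last inequality into an equality. We have reached our main result.

**Theorem 2.** *Let $(\Omega,\mathcal F,\mathbf P,\theta)$ be a non-atomic, standard, invertible ergodic system. Let $\varepsilon>0$ and $\beta\in[0,1]$. If $\beta=1$, let also a sequence $b_n=o(n)$ be given. There is a random variable $\sigma$ of index $\beta$, with dyadic rational values in $[2-\varepsilon,2+\varepsilon]$, such that the queue (1) with $\xi=D=1$ has the following properties.*

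1. *It has a unique weak solution, which is relatively weakly mixing.*
2. *If $\beta<1$, then*
$$\limsup_{n\to\infty}\frac{\log c_n}{\log n}=\frac1{1-\beta}\quad\text{a.s.}$$
3. *If $\beta=1$, then a.s. $c_n\ge2^{b_n}$ for infinitely many $n$.*
4. *More precisely, a.s. (15) holds for all large $k$, for some $\kappa>0$ and some deterministic sequences $n_k,K_k\to\infty$. These satisfy $K_k/\log_2n_k\to1/(1-\beta)$, and $K_k\ge b_{n_k}$ if $\beta=1$.*

Every extension that carries a stationary workload for this queue has the weak solution above as a factor. In particular, no finite extension does so. By assertion 1 of Theorem 1, the upper limit in assertion 2 cannot be replaced by a limit when $\beta>0$. For the same reason, assertion 3 cannot in general hold for all large $n$.

## 5. Examples

**Example 1.** Take $\xi=D=1$ and $\sigma=\sqrt5$. On $(0,\sqrt5]$, the recursion is the rotation by $-1$ modulo $\sqrt5$, and the uniform law is a weak solution. The decisions form a Sturmian sequence, whose words of length $n$ correspond to $n+1$ arcs. The rotation number has bounded partial quotients, so by the three-distance theorem all these arcs have length of order $1/n$. Hence $c_n$ is of order $n$.

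The bounds $n\log^2n$ and $n\log n$ in Theorem 1 are therefore optimal up to their logarithmic factors. We do not know whether these factors can be removed.

**Example 2.** Let $\theta$ be a Bernoulli shift, so that the service times of Theorem 2 are a stationary function of an i.i.d. sequence, and in particular are mixing. With $\beta=1/2$, the size of the extension is $n^{2+o(1)}$ along a sequence of horizons, and no input of index $1/2$ gives a larger exponent. With $\beta=1$ and $b_n=n/\log(n+1)$, the size is at least $2^{n/\log(n+1)}$ infinitely often.

In both cases, rounding the service times to $2$ changes them by at most $\varepsilon$. The rounded queue is a lattice queue, and it has a stationary workload on a two-point extension.
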